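# Quickest Change Point Detection over a Link with Silent Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends Bernoulli samples to a decision maker (DM) through a queue and a lossy link, retransmitting each packet until it succeeds. A fault changes the loss probability, and possibly the law of the measurements. Chaythanya et al. use the losses as evidence of the fault, assuming that the DM can tell a lost packet from an idle slot. We ask what remains when it cannot. Suppose that packets arrive in order and that only the link degrades, leaving the queue stable. We prove that every rule with mean time to false alarm at least $\gamma$ has Lorden delay at least $\gamma-G$, for an explicit constant $G$, and that a randomized timeout attains $\gamma-G+o(1)$. The best detector is therefore only $G$ slots quicker than one that ignores the data. The result extends to multi-hop routes. For the other values of the post-change loss probability we find three further regimes. When the measurements also change, a CUSUM that ignores the link is optimal up to an additive constant. Finally, last-come-first-served transmission restores logarithmic delay without altering any delivery time, and we compute its information number.

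## I. Introduction

In wireless condition monitoring, a machine fault can leave two traces. It changes what the sensor measures, and it can disturb the radio link that carries the measurements. Chaythanya, Baba, Kumar, Chattopadhyay and Sundaresan [1] combine the two in one quickest change detection (QCD) problem. Samples are taken at rate $r$ and queued. At the change point their density moves from $f_0$ to $f_1$, and the success probability of the link moves from $p_0$ to $p_1$. Writing $I(\cdot,\cdot)$ for Kullback–Leibler divergence, the information number found in [1] is
$$
I=r\Big(\frac{I(p_1,p_0)}{p_1}+I(f_1,f_0)\Big). \tag{1}
$$

The first term of (1) requires the DM to notice failed transmissions, for instance by energy detection. A DM that runs above the link layer, or behind a relay, sees only the packets that arrive. We say that its losses are *silent*. Losses still postpone deliveries, so one might expect the delivery times to retain part of that term. This paper asks how quickly such a DM can detect the change.

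Let $d(\gamma)$ be the minimax Lorden delay when the mean time to false alarm is at least $\gamma$. For first-come-first-served (FCFS) transmission and a change in the link alone, the answer is as follows.

| Post-change link | Minimax delay $d(\gamma)$ |
|---|---|
| overloaded, $p_1<r$ | $(1+o(1))\log\gamma/I(p_1,r)$ |
| critical, $p_1=r$ | between $(1/32-o(1))\gamma$ and $0.97\gamma$ |
| degraded, $r<p_1<p_0$ | $\gamma-G+o(1)$ |
| improved, $p_1>p_0$ | $\gamma-\Theta(\gamma^{1/s})$, with $s>1$ given by (6) |

Here
$$
G=\frac{r(1-r)(p_0-p_1)}{(p_0-r)(p_1-r)^2}. \tag{2}
$$
The third row is the situation that motivates [1], and it is our main result.

### A. Related Literature

Lorden [2] introduced the minimax criterion used here, and Moustakides [3] proved that CUSUM is exactly optimal for i.i.d. data. Lai [4] treated dependent data with a positive information rate. Liang, Tartakovsky and Veeravalli [5] allowed the information to grow nonlinearly. These asymptotic theories need the post-change information to be unbounded, whereas in our main case it is bounded.

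Delays of order $\gamma$ arise in covert change detection [6], [7]. There, an adversary shrinks the change as $\gamma$ grows, while our change is fixed. Ramdas [8] gives a composite model in which no test has nontrivial power and yet the Lorden delay is two. Hardness of testing therefore does not by itself determine the delay. He also records a block argument that, for a bounded likelihood ratio, gives $d(\gamma)\ge c\gamma$ for some $c>0$. We obtain both the leading coefficient and the additive constant.

The queueing input is Burke's theorem [9], with Reich's proof by time reversal [10] and the discrete-time version of Hsu and Burke [11]. It says that the stationary output of the queue does not depend on the service rate, a fact also central to timing channels [12]. It leaves open what a sequential rule can extract from the transient after a change. Prabhakar and Bambos [13] study the convergence of transient departure processes and find that critical loading is singular.

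Our converse decomposes a stopping rule into unit bets, one started in each slot. Such sums of martingales appear in Li's analysis of patterns [14] and in e-detectors [15], and Ramdas [16] proves that stopping rules can be represented through e-detectors. The new step here is to bound the post-change return of every bet by reversing the queue in time.

### Our Contributions

1. We prove the non-asymptotic bound $d(\gamma)\ge\gamma-G$ and show that $G$ is sharp, for one link and for multi-hop routes (Section III).
2. We establish the other three rows of the table (Section III-C).
3. We show that, when the measurements change too, the link term of (1) disappears and the link is worth only $O(1)$ slots (Section IV).
4. We find the first-order minimax delay under last-come-first-served (LCFS) transmission, which recovers an explicit part of the link term (Section V).

## II. System Model and Notation

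We use the single-sensor queue of [1]. Each sample is labelled by the first slot in which it can be sent.

- $A_k\sim\text{Bernoulli}(r)$, with $0<r<1$, indicates a new sample in slot $k$. The sample has density $f_0$ if $k\le\nu$ and $f_1$ if $k>\nu$.
- $S_k$ indicates that a transmission in slot $k$ would succeed. It is Bernoulli$(p_0)$ if $k\le\nu$ and Bernoulli$(p_1)$ if $k>\nu$, where $0<p_0,p_1<1$. The $A_k$, the $S_k$ and the sample values are independent.
- $B_k$ indicates a delivery in slot $k$, and $Z_k$ is the delivered value. The backlog $N_k$ at the end of the slot satisfies
$$
B_k=\min\{S_k,N_{k-1}+A_k\},\qquad N_k=(N_{k-1}+A_k-S_k)^+ . \tag{3}
$$
- $\mathbb P_\nu$ is the law when the change point is $\nu\ge0$, and $\mathbb P_\infty$ is the law with no change.
- For $p_i>r$, the stationary backlog law is $\pi_i(x)=(1-\rho_i)\rho_i^x$, where $\rho_i=\dfrac{r(1-p_i)}{p_i(1-r)}$.

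**Assumption 1.** We have $r<p_0$, and the system is in steady state at time $0$. The densities $f_0,f_1$ are mutually absolutely continuous, and $\log(f_1/f_0)$ has a finite second moment under $f_1$.

**Assumption 2 (Silent losses).** The DM observes the delivery slots, the delivered values and their sequence numbers. The sequence counter has no known origin, so only differences of sequence numbers are observed.

Assumption 2 is where we depart from [1]. Failed and idle slots look alike, no control packet reports the backlog, and packets carry no sampling times.

Let $\mathcal F_k$ contain everything observed up to slot $k$, including the record before time $0$ and the DM's private coin tosses. For a stopping time $T\ge1$, put
$$
\operatorname{ESADD}(T)=\sup_{\nu\ge0}\operatorname{ess\,sup}\,\mathbb E_\nu[(T-\nu)^+\mid\mathcal F_\nu],
\qquad
d(\gamma)=\inf_{\mathbb E_\infty T\ge\gamma}\operatorname{ESADD}(T).
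$$
The *blind* rule stops with probability $1/\gamma$ in each slot, and shows that $d(\gamma)\le\gamma$. Asymptotic statements are for $\gamma\to\infty$. The letters $c,C$ denote positive constants that depend only on the model.

## III. In-Order Reception: A Change in the Link Alone

In this section the discipline is FCFS and $f_0=f_1$. The values and sequence numbers then say nothing about the change.

### A. Likelihood ratio analysis

We need the following form of Burke's theorem [9]–[11].

**Lemma 1.** *Let the success probability be a constant $p>r$, and let $N_0$ be stationary. Then $B_1,\dots,B_k$ are i.i.d. Bernoulli$(r)$ and independent of $N_k$. Given $N_k=x$ and $B_1^k=b_1^k$, the variable $N_0$ is distributed as the final backlog of the same queue started at $x$ and fed the arrivals $b_k,\dots,b_1$.*

In particular, $N_\nu$ has law $\pi_0$ given $\mathcal F_\nu$, whatever the DM has seen.

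For $p_1>r$, let $\mathbb P_*$ be the law of the stationary queue with success probability $p_1$. Define
$$
g=\pi_0/\pi_1,\qquad \varphi_k(x;b_1^k)=\mathbb E_*[g(N_0)\mid N_k=x,\ B_1^k=b_1^k].
$$
Also let $\lambda(1)=p_1/p_0$, $\lambda(0)=(1-p_1)/(1-p_0)$ and $L_j=\prod_{i=1}^j\lambda(B_i)$.

**Lemma 2.** *Let $p_1>r$, and count slots from the change point. The density of $\mathbb P_\nu$ with respect to $\mathbb P_\infty$ after $n$ slots is*
$$
\Lambda_n=\mathbb E_*[g(N_0)\mid B_1^n]=\sum_x\pi_1(x)\,\varphi_n(x;B_1^n).
$$

*(i) For every $n$, $\mathbb E_\nu\log\Lambda_n\le I(\pi_0,\pi_1)$.*

*(ii) If $p_1\le p_0$, then $\Lambda_n\le\varphi_k(0;B_1^k)$ for all $n\ge k$, and*
$$
\sum_{k\ge0}\big(\mathbb E_\infty\varphi_k(0;B_1^k)-1\big)=G. \tag{4}
$$

*(iii) If $p_1>p_0$, then $\Lambda_n\ge L_n$, and $\Lambda_n-\Lambda_k\le\sum_{j>k}L_j$ for all $n\ge k$.*

Both lemmas are proved in Appendix A.

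### B. The minimax delay for a degraded link

**Theorem 1 (Lower bound).** *If $r<p_1\le p_0$, then every stopping time satisfies*
$$
\operatorname{ESADD}(T)\ge\mathbb E_\infty T-G .
$$

*Proof sketch.* Place the change after a history for which the mean remaining time to a false alarm is nearly maximal. From there, the rule acts as a gambler who receives one unit per slot, bets fairly under $\mathbb P_\infty$, and stops on reaching that maximum. The expected post-change profit on the $k$th unit is at most the $k$th term of (4). Appendix B gives the proof. ∎

The matching rule is a *randomized timeout* $T_{m,\varepsilon}$. In each slot $k\ge m$ with $B_{k-m+1}=\dots=B_k=0$, it stops with probability $\varepsilon$.

**Theorem 2 (Optimality of timeouts).** *Let $r<p_1<p_0$, and choose $\varepsilon$ so that $\mathbb E_\infty T_{m,\varepsilon}=\gamma$. Then*
$$
\lim_{m\to\infty}\ \liminf_{\gamma\to\infty}\ \big(\gamma-\operatorname{ESADD}(T_{m,\varepsilon})\big)=G .
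$$
*Consequently $d(\gamma)=\gamma-G+o(1)$.*

*Proof sketch.* The bound in Lemma 2(ii) corresponds to an empty queue at time $k$. A long silence after $k$ makes that event nearly certain. Appendix C gives the proof. ∎

**Discussion 1.** Let $t(x)$ be the mean time for the post-change queue to empty from backlog $x$. The proof of (4) shows that
$$
G=\sum_x\big(\pi_1(x)-\pi_0(x)\big)\,t(x). \tag{5}
$$
So the largest possible advantage over the blind rule is the time needed to drain the extra backlog that the fault creates.

### C. Extension to the other values of $p_1$

For $p_1>p_0$, let $s$ be the positive root of
$$
\psi(s):=r\lambda(1)^s+(1-r)\lambda(0)^s=1. \tag{6}
$$
The function $\psi$ is convex and unbounded, with $\psi(0)=1$. Since $r<p_0$, we have $\psi(1)<1$. Hence the root is unique and $s>1$.

**Theorem 3.**

*(a) If $p_1<r$, then $d(\gamma)\sim\log\gamma/I(p_1,r)$.*

*(b) If $p_1=r$, then $1/32\le\liminf d(\gamma)/\gamma\le\limsup d(\gamma)/\gamma<0.97$.*

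*(c) If $p_1>p_0$, then $c\gamma^{1/s}\le\gamma-d(\gamma)\le C\gamma^{1/s}$ for all large $\gamma$.*

*Proof sketch.* In (a) the queue saturates and exposes the channel. In (b) we compare with a slightly better link, to which the argument of Theorem 1 applies. In (c) the likelihood ratio has a power tail of index $s$, and a CUSUM that counts every silent slot as a loss exploits it. Appendix E gives the proof. ∎

### D. Extension to multi-hop routes

Now let the packets cross $H$ independent links in series, each with its own FCFS queue. A packet that crosses one link becomes available to the next in the following slot. At the change point, the success probability of link $i$ moves from $p_{0,i}$ to $p_{1,i}$. The DM observes the deliveries of the last link.

The state of the route lists the backlogs and the packets in transit. Its stationary laws $\pi_0,\pi_1$ are products of the geometric laws of Section II and of Bernoulli$(r)$ laws for the packets in transit.

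**Proposition 1.** *Suppose that $r<p_{1,i}\le p_{0,i}$ for every $i$. Define $G$ by (5), with $t(x)$ the post-change mean time for the whole route to empty. Then $G<\infty$, every stopping time satisfies $\operatorname{ESADD}(T)\ge\mathbb E_\infty T-G$, and $d(\gamma)=\gamma-G+o(1)$.*

The proof is in Appendix F.

## IV. In-Order Reception: A Change in the Measurements as Well

We return to one link, with $f_0\ne f_1$. The *network-oblivious* CUSUM, used as a baseline in [1], is
$$
C_0=0,\qquad C_k=\Big(C_{k-1}+B_k\log\frac{f_1(Z_k)}{f_0(Z_k)}\Big)^+,\qquad T=\min\{k:C_k\ge\log\gamma\}. \tag{7}
$$

**Theorem 4.** *Under FCFS, with $r<\min\{p_0,p_1\}$ and $f_0\ne f_1$,*
$$
d(\gamma)=\frac{\log\gamma}{r\,I(f_1,f_0)}+O(1),
$$
*and the rule (7) attains this.*

*Proof sketch.* The link adds at most $I(\pi_0,\pi_1)$ to the total information. For the upper bound, Lemma 1 shows that no observed history signals a large backlog of pre-change samples. Appendix G gives the proof. ∎

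## V. The Effect of the Queue Discipline

Under LCFS, the newest waiting packet is sent in every slot. By (3), the delivery slots are the same as under FCFS. The sequence numbers, however, now carry information.

At any delivery, the newest sample either has been delivered earlier or is being delivered now. The highest sequence number received therefore counts the arrivals, and the missing numbers below it count the backlog. So for each interval between consecutive deliveries, the DM learns its length $u$, its number of arrivals $a$, and whether it began with an empty queue.

If the interval began with a nonempty queue, then $(u,a)$ has law
$$
w_p(u,a)=p(1-p)^{u-1}\binom ua r^a(1-r)^{u-a}.
$$
If it began with an empty queue, summing over the number $i$ of failed attempts gives
$$
w_p^0(u,a)=p\,r^a(1-r)^{u-a}\sum_{i=a-1}^{u-1}\binom i{a-1}(1-p)^i,\qquad 1\le a\le u .
$$
Put $\kappa=I(w_{p_1},w_{p_0})=I(p_1,p_0)/p_1$ and $\kappa_0=I(w^0_{p_1},w^0_{p_0})$. Given the number of attempts, the law of $(u,a)$ does not depend on $p$. Data processing therefore gives $0\le\kappa_0\le\kappa$. Define
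$$
I_L=r\big(\rho_1\kappa+(1-\rho_1)\kappa_0+I(f_1,f_0)\big). \tag{8}
$$

Number the deliveries after time $0$. For $i<j$, let $\ell_{i,j}$ be the sum over deliveries $i+1,\dots,j$ of two terms:

- the log-likelihood ratio of the interval, computed from $w$ or $w^0$ as appropriate;
- $\log(f_1/f_0)$ of the delivered value, included only if that packet arrived after delivery $i$.

The rule $T_L$ stops at the first delivery $j$ with $\max_{i<j}\ell_{i,j}\ge\log\gamma$.

**Theorem 5.** *Under LCFS, with $r<\min\{p_0,p_1\}$ and $(p_0,f_0)\ne(p_1,f_1)$,*
$$
d(\gamma)\sim\log\gamma/I_L,
$$
*and $T_L$ attains this.*

*Proof sketch.* A fraction $\rho_1$ of the deliveries leave the queue nonempty, which gives the drift (8). An initial backlog cannot reduce that drift. For the converse, the DM observes the regeneration times of the queue, so the problem reduces to one with i.i.d. cycles. Appendix H gives the proof. ∎

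**Discussion 2.** When losses are visible, the information number (1) is the same for all non-idling disciplines [1]. When they are silent, FCFS keeps none of the link term and LCFS keeps at least the fraction $\rho_1$ of it. This fraction tends to one in heavy traffic.

## VI. Discussion and Numerical Examples

The table evaluates the formulas for $r=0.5$, $p_0=0.9$, $f_0=f_1$ and $\gamma=10^6$. The FCFS column is a rigorous bound at this value of $\gamma$. The last two columns are first-order terms only.

| $p_1$ | $G$ | FCFS: $d(\gamma)\ge$ | LCFS: $\log\gamma/I_L\le$ | Benchmark $\log\gamma/I$ |
|---|---|---|---|---|
| 0.8 | 0.69 | 999,999 | 1992 | 498 |
| 0.7 | 3.13 | 999,996 | 294 | 126 |
| 0.6 | 18.75 | 999,981 | 80 | 53 |

In the last row the loss probability quadruples. Yet under FCFS, no detector improves on the blind rule by as many as nineteen slots in a million.

A system that relies on link evidence must therefore expose it in some way. Energy detection does so directly. Sampling timestamps also do, because under FCFS they reveal when each packet was first attempted. Theorem 5 shows that reordering is enough when neither is available.

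## VII. Conclusion

With silent losses and in-order delivery, a link degradation that leaves the queue stable can be detected only a bounded number of slots sooner than by guessing. We identified that number exactly, described the delay for all other post-change loss probabilities, and showed that LCFS restores logarithmic delay. The sharp constants in parts (b) and (c) of Theorem 3 remain open.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\pi$ be the geometric law associated with $p$, with ratio $\rho$, and let $\beta$ be the Bernoulli$(r)$ law. Let $K(x',b\mid x,a)$ be the probability that backlog $x$ and arrival $a$ produce backlog $x'$ and delivery $b$. Then
$$
\pi(x)\beta(a)K(x',b\mid x,a)=\pi(x')\beta(b)K(x,a\mid x',b). \tag{9}
$$
Indeed, both sides vanish unless $x+a=x'+b=:q$. They coincide if $q=0$. If $q\ge1$, each equals
$$
(1-\rho)(1-r)(1-p)\rho^q\big(p/(1-p)\big)^{a+b}.
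$$
Applying (9) in each slot gives
$$
\pi(x_0)\prod_{i=1}^k\beta(a_i)K(x_i,b_i\mid x_{i-1},a_i)=\pi(x_k)\prod_{i=1}^k\beta(b_i)K(x_{i-1},a_i\mid x_i,b_i).
$$
Both assertions can be read from the right side. ∎

**Lemma 2.** Given $\mathcal F_\nu$, the queue under $\mathbb P_\nu$ starts from $\pi_0$ and has success probability $p_1$. Its law is thus $g(N_0)\,d\mathbb P_*$. By Lemma 1, the subsequent deliveries have the same law under $\mathbb P_\infty$ as under $\mathbb P_*$. This gives the formula for $\Lambda_n$, and (i) follows by data processing.

*(ii)* Here $\rho_0\le\rho_1$, so $g$ is bounded and nonincreasing. The recursion (3) is monotone in the initial backlog. By Lemma 1, $\varphi_k(x;b_1^k)$ is therefore nonincreasing in $x$. For $n\ge k$, the Markov property gives
$$
\Lambda_n=\mathbb E_*[\varphi_k(N_k;B_1^k)\mid B_1^n]\le\varphi_k(0;B_1^k).
$$
Since $N_k$ and $B_1^k$ are independent under $\mathbb P_*$,
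$$
\mathbb E_\infty\varphi_k(0;B_1^k)=\mathbb E_*[g(N_0)\mid N_k=0]=\frac{\mathbb P_0(N_k=0)}{\pi_1(0)} .
$$

Let $t(x)$ be the mean hitting time of $0$ for the post-change chain, with $t(0)=0$. The mean return time to $0$ is $1/\pi_1(0)$, so
$$
\mathbb E_0[t(N_{k+1})-t(N_k)\mid N_k]=\frac{\mathbf 1\{N_k=0\}}{\pi_1(0)}-1 .
$$
The first $n$ terms of (4) thus sum to $\mathbb E_0t(N_n)-\mathbb E_0t(N_0)$. The law of $N_n$ converges to $\pi_1$ and is bounded by $g(0)\pi_1$. By dominated convergence, the series equals the right side of (5).

Finally, Wald's identity gives $t(x)=x/(p_1-r)$, and the mean of $\pi_i$ is $r(1-r)/(p_i-r)-r$. So (5) equals (2).

*(iii)* Now $g(x)=g(0)\theta^x$, with $\theta=\lambda(1)/\lambda(0)>1$ and $g(0)<1$. Let $S_i'$ be independent Bernoulli$(p_1)$ variables, and put $W_j=\sum_{i\le j}(B_i-S_i')$. Unrolling the reversed queue of Lemma 1 gives, conditionally on $B_1^n$,
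$$
N_0\overset d=\max\{W_0,\dots,W_{n-1},W_n+N_n\},
$$
where $N_n\sim\pi_1$ is independent of the rest.

A direct calculation gives $\mathbb E\theta^{b-S_i'}=\lambda(b)$, so $\mathbb E[\theta^{W_j}\mid B_1^n]=L_j$. Also $\mathbb Eg(N_n)=1$. Keeping only the last entry of the maximum shows that $\Lambda_n\ge L_n$.

Next put $m_k=g(0)\,\mathbb E[\theta^{\max_{j\le k}W_j}\mid B_1^k]$. Then $\Lambda_k\ge m_k$. For $n>k$, bounding a maximum by a sum gives $\Lambda_n\le m_k+\sum_{k<j\le n}L_j$. ∎

## Appendix B. Proof of Theorem 1

For a stopping time $T$, put
$$
V_k=\mathbb E_\infty[(T-k)^+\mid\mathcal F_k],\qquad v=\sup_{k\ge0}\operatorname{ess\,sup}V_k .
$$
Then $v\ge\mathbb E_\infty T\ge1$.

For any value of $p_1$, a finite $D=\operatorname{ESADD}(T)$ implies $v<\infty$. To see this, take $n=\lceil2D\rceil$. Markov's inequality gives $\mathbb P_\nu(T\le\nu+n\mid\mathcal F_\nu)\ge1/2$. The likelihood ratio of $n$ delivery indicators is at most $\min\{r,1-r\}^{-n}$. Hence $\mathbb P_\infty(T\le\nu+n\mid\mathcal F_\nu)$ is bounded below, uniformly in $\nu$, and $v<\infty$.

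The next lemma is also used for Theorem 3.

**Lemma 3.** *Let $p_1>r$ and $v<\infty$. For each $\eta>0$ there are $\nu$ and an event $F\in\mathcal F_\nu$ of positive probability, contained in $\{T>\nu\}$, such that for every $n\ge1$,*
$$
v\,\mathbb P_\nu(T\le\nu+n\mid F)\le\eta+\mathbb E_\nu[(T-\nu)\wedge n\mid F]+\Gamma . \tag{10}
$$
*Here $\Gamma=G$ if $p_1\le p_0$, and $\Gamma=Cv^{1/s}$ if $p_1>p_0$.*

*Proof.* Take $\eta<1$. Choose $\nu$ so that $F=\{V_\nu>v-\eta/v\}$ has positive probability. On $F$ we have $V_\nu>0$, and so $T>\nu$. Condition on $F$, and relabel $\nu$ as time $0$.

Put $y_k=v-V_k\in[0,v]$. Then $y_0<\eta/v$, and $y_k=v$ for $k\ge T$. On $\{T>k\}$,
$$
\mathbb E_\infty[y_{k+1}\mid\mathcal F_k]=y_k+1 .
$$
Define $e_{k+1}=y_{k+1}/(y_k+1)$ on $\{T>k\}$, and $e_{k+1}=1$ otherwise. The products $M_{k,n}=e_{k+1}\cdots e_n$ are nonnegative, and $\mathbb E_\infty[M_{k,n}\mid\mathcal F_k]=1$. Induction on $n$ gives
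$$
y_n=y_0M_{0,n}+\sum_{k<n}\mathbf 1\{T>k\}M_{k,n}. \tag{11}
$$
In particular, $M_{k,n}\le v$ on $\{T>k\}$. The first term of (11) is therefore at most $\eta$.

Take post-change expectations in (11). We have $y_n\ge v\mathbf 1\{T\le n\}$ and $\mathbb E_\infty[\mathbf 1\{T>k\}M_{k,n}\Lambda_k]=\mathbb P_0(T>k)$. Hence
$$
v\,\mathbb P_0(T\le n)\le\eta+\mathbb E_0[T\wedge n]+\sum_{k<n}\mathbb E_\infty\big[\mathbf 1\{T>k\}M_{k,n}(\Lambda_n-\Lambda_k)\big]. \tag{12}
$$

*The case $p_1\le p_0$.* By Lemma 2(ii), $\Lambda_n-\Lambda_k\le\varphi_k(0;B_1^k)-\Lambda_k$. This bound is nonnegative and $\mathcal F_k$-measurable. So the $k$th summand in (12) is at most $\mathbb E_\infty\varphi_k(0;B_1^k)-1$, and (4) gives $\Gamma=G$.

*The case $p_1>p_0$.* Let $\Xi=\sum_{j\ge1}L_j$. We use the Kesten-type bound [19]
$$
\mathbb P_\infty(\Xi>x)\le Cx^{-s}, \tag{13}
$$
proved below. By Lemma 2(iii), $\Lambda_n-\Lambda_k\le L_k\Xi_k$, where $\Xi_k$ is a copy of $\Xi$ independent of $\mathcal F_k$. Take $x=v^{1/s}$. On $\{T>k\}$,
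$$
\mathbb E_\infty[M_{k,n}\Xi_k\mid\mathcal F_k]\le x+v\,\mathbb E_\infty(\Xi-x)^+\le Cv^{1/s}.
$$
Since $\sum_k\mathbb E_\infty L_k=\sum_k\psi(1)^k<\infty$, the sum in (12) is at most $Cv^{1/s}$.

It remains to prove (13). For $i\in\mathbb Z$, let $n_i$ count the $j\ge0$ with $\log L_j\in(i-1,i]$. The process $L_j^s$ is a martingale of mean one, so $\mathbb P_\infty(n_i>0)\le e^{-s(i-1)}$. Given $n_i>0$, the count $n_i$ is stochastically at most $\#\{j:\log L_j>-1\}$. This has moments of all orders, because $\mathbb P_\infty(\log L_j>-1)\le e\,\psi(1)^j$.

Thus $\|n_i\|_{2s}\le Ce^{-i/2}$. Minkowski's inequality gives $\|\sum_{i\le m}e^in_i\|_{2s}\le Ce^{m/2}$. By Markov's inequality,
$$
\mathbb P_\infty(\Xi>e^m)\le\mathbb P_\infty\Big(\sup_jL_j>e^m\Big)+Ce^{-sm}\le Ce^{-sm}.\qquad∎
$$

To prove Theorem 1, assume $D<\infty$. Let $n\to\infty$ in (10), and then let $\eta\to0$. We obtain $\mathbb E_\infty T\le v\le D+G$. ∎

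## Appendix C. Proof of Theorem 2

Fix $m$, and write $T=T_{m,\varepsilon}$ and $\beta_m=(1-r)^m$. The mean $\mathbb E_\infty T$ is finite and continuous in $\varepsilon\in(0,1]$, and it diverges as $\varepsilon\to0$. So the calibration is possible for large $\gamma$, and $\varepsilon\to0$ as $\gamma\to\infty$.

The rule stops no later than a copy of it restarted at $\nu$. Given $\mathcal F_\nu$, that copy sees deliveries with the law they have under $\mathbb P_0$. Hence
$$
\operatorname{ESADD}(T)=\mathbb E_0T. \tag{14}
$$

**Coupling.** Run two queues with success probability $p_1$ and the same $A_k,S_k$. Start them at $N_0\sim\pi_0$ and $N_0'\sim\pi_1$, with $N_0\le N_0'$. Their deliveries have the laws $\mathbb P_0$ and $\mathbb P_\infty$ respectively. Let $K_n$ and $K_n'$ count their silent windows of length $m$ within slots $1,\dots,n$. Then
$$
\gamma-\mathbb E_0T=\mathbb E\sum_{n\ge0}\big[(1-\varepsilon)^{K_n'}-(1-\varepsilon)^{K_n}\big]. \tag{15}
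$$

Let $\sigma$ be the first $k\ge m$ such that $N'_{k-m}=0$ and no sample arrives in slots $k-m+1,\dots,k$. The chain $N'$ reaches and revisits $0$ in finite mean time, so $\mathbb E\sigma<\infty$. At time $\sigma$ both queues are empty and have been silent for $m$ slots. Their later window indicators therefore agree and are independent of the past.

The terms $n<\sigma$ in (15) contribute at most $\mathbb E[\sigma\min\{1,\varepsilon\sigma\}]=o(1)$ in absolute value. The remaining terms contribute
$$
\mathbb E\big[(1-\varepsilon)^{K'_\sigma}-(1-\varepsilon)^{K_\sigma}\big]\,z(\varepsilon),\qquad z(\varepsilon)=\mathbb E\sum_{n\ge\sigma}(1-\varepsilon)^{K_n'-K_\sigma'} .
$$
Since $K_n'/n\to\beta_m$ almost surely, Fatou's lemma gives $\liminf\varepsilon z(\varepsilon)\ge1/\beta_m$. The first factor, divided by $\varepsilon$, tends to $\mathbb E[K_\sigma-K_\sigma']$ by dominated convergence. This limit equals $\beta_mG_m$, where
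$$
G_m=\sum_{k\ge0}\Big(\frac{\mathbb P_0(B_{k+1}=\dots=B_{k+m}=0)}{\beta_m}-1\Big).
$$
The interchange of sum and expectation is valid because the two queues differ in at most $\sigma$ windows. Hence $\liminf(\gamma-\mathbb E_0T)\ge G_m$ whenever $G_m>0$.

**The limit in $m$.** Put $g_k(x)=\mathbb E_*[g(N_0)\mid N_k=x]$. This function is bounded and nonincreasing, and has mean one under $\pi_1$. Let $\mu_m$ be the law of the reversed queue, started from $\pi_1$, after $m$ slots without input.

By Lemma 1 and the Markov property, the $k$th term of $G_m$ is $\sum_x\mu_m(x)g_k(x)-1$. It is nonnegative, because $\mu_m$ is stochastically smaller than $\pi_1$. It tends to $g_k(0)-1$ as $m\to\infty$, because $\mu_m$ converges to the point mass at $0$. Fatou's lemma and (4) give $\liminf_mG_m\ge G$. Theorem 1 supplies the matching bound. ∎

## Appendix D. Tools for the Logarithmic Regimes

We use two standard facts.

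**(F1)** For each $i\ge0$, let $(R_{i,j})_{j\ge i}$ be a nonnegative martingale with $R_{i,i}=1$. Then the first $j$ with $\max_{i<j}R_{i,j}\ge\gamma$ has mean at least $\gamma$. This follows from optional stopping of $\sum_{i<j}R_{i,j}-j$.

**(F2)** A random walk with drift $\mu>0$ and finite variance reaches level $h$ in mean time $h/\mu+O(1)$ [17].

The next lemma uses the Shiryaev–Roberts mixture over change points, as in [18]. It holds in any model in which $\mathbb P_\nu=\mathbb P_\infty$ on $\mathcal F_\nu$ and $\mathbb P_\nu$ has a density $\Lambda_{\nu,n}$ with respect to $\mathbb P_\infty$ on each $\mathcal F_n$.

**Lemma 4.** *Let $T$ be bounded, and suppose that for every $\nu$, on $\{T>\nu\}$,*
$$
\mathbb E_\nu[\log\Lambda_{\nu,T}\mid\mathcal F_\nu]\le C+J\,\mathbb E_\nu[T-\nu\mid\mathcal F_\nu]. \tag{16}
$$
*Make $\nu$ random by setting $\overline{\mathbb P}(\{\nu\}\times E)=\mathbb P_\nu(E,\,T>\nu)/\mathbb E_\infty T$. Then, for every integer-valued $\mathcal F_T$-measurable $\hat\nu$,*
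$$
C+J\operatorname{ESADD}(T)\ge\log\mathbb E_\infty T-\log\big(1+\overline{\mathbb E}|\nu-\hat\nu|\big)-2. \tag{17}
$$

*Proof.* The measure $\overline{\mathbb P}$ has mass one because $\mathbb P_\nu(T>\nu)=\mathbb P_\infty(T>\nu)$. Put $R=\sum_{\nu<T}\Lambda_{\nu,T}$. On $\mathcal F_T$, the measure $\overline{\mathbb P}$ has density $R/\mathbb E_\infty T$, and the posterior probability of $\nu$ is $\Lambda_{\nu,T}/R$. Writing $\mathsf H$ for entropy, nonnegativity of divergence gives
$$
\overline{\mathbb E}\log\Lambda_{\nu,T}=\overline{\mathbb E}\log R-\mathsf H(\nu\mid\mathcal F_T)\ge\log\mathbb E_\infty T-\mathsf H(\nu-\hat\nu).
$$
An integer variable $X$ has entropy at most $\log(1+\mathbb E|X|)+2$. By (16), the left side is at most $C+J\operatorname{ESADD}(T)$. ∎

Any rule with $\mathbb E_\infty T\ge\gamma$ can be truncated to a bounded rule with mean at least $\gamma/2$, and this does not increase its ESADD. The choice $\hat\nu=T$ gives $\overline{\mathbb E}|\nu-\hat\nu|\le\operatorname{ESADD}(T)$. So if (16) holds for all bounded rules, then
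$$
d(\gamma)\ge(1-o(1))\log\gamma/J. \tag{18}
$$

## Appendix E. Proof of Theorem 3

To *calibrate* a rule whose mean time to false alarm is at least $\gamma$, also stop with a fixed probability in each slot. By continuity, this probability can be chosen to make the mean exactly $\gamma$. The argument for (14) applies to each CUSUM below, whether calibrated or not.

**(a)** Use the CUSUM for a change from Bernoulli$(r)$ to Bernoulli$(p_1)$, with threshold $\log\gamma$. Its increments decrease in $B_k$, and $B_k\le S_k$. The upper bound follows from (F1) and (F2).

For the lower bound, let $q_k=\mathbb P_\nu(N_{k-1}+A_k=0\mid\mathcal F_{k-1})$ for $k>\nu$. By convexity, the conditional divergence in slot $k$ satisfies
$$
I\big((1-q_k)p_1,r\big)\le I(p_1,r)+q_kI(0,r).
$$
The post-change queue is transient, so $\sum_{k>\nu}\mathbb E_\nu[q_k\mid\mathcal F_\nu]\le C$. Thus (16) holds with $J=I(p_1,r)$, and (18) applies.

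**(b), lower bound.** Let $\mathbb E_\infty T\ge\gamma$ and $D=\operatorname{ESADD}(T)<\infty$, so that $\gamma\le v<\infty$. Put $n=\lceil\max\{4D,\sqrt\gamma\}\rceil$. For large $\gamma$, choose $p'\in(r,p_0)$ with $nI(r,p')=1/2$. The constant (2) for $p'$ satisfies
$$
G'\le\frac{r(1-r)}{(p'-r)^2}=(1+o(1))n .
$$

Apply Lemma 3 with post-change probability $p'$. This is allowed because $v$ depends only on $T$ and $\mathbb P_\infty$. Given $F$, the event $\{T\le\nu+n\}$ has probability at least $3/4$ when the post-change probability is $r$. By Pinsker's inequality for the $n$ channel variables, it has probability at least $1/4$ under $p'$.

Letting $\eta\to0$ in (10) gives $\gamma\le4(n+G')\le(8+o(1))n$. Hence $D\ge(1/32-o(1))\gamma$.

**(b), upper bound.** Let $U_0=0$ and $U_k=(U_{k-1}+r-B_k)^+$. Stop when $U_k\ge h:=\sqrt{r(1-r)\gamma}$. Under $\mathbb P_\infty$, the process $U_k^2-r(1-r)k$ is a supermartingale, so the mean stopping time is at least $\gamma$. Let $T$ be the calibrated rule.

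Under $\mathbb P_0$, let $T^S$ be the same rule applied to $(S_k)$. Then $T\le T^S$, and $\mathbb E_0T^S=\gamma$ because $p_1=r$. Put $n=\lfloor\gamma/2\rfloor$ and
$$
E=\{N_0+A_1+\dots+A_n\le rn-h\}.
$$
This event is independent of $T^S$, and it forces $T\le n$. By the central limit theorem, $\mathbb P_0(E)\to\Phi(-\sqrt2)>0.078$, where $\Phi$ is the standard normal distribution function. Thus $\mathbb E_0T\le\gamma-\mathbb P_0(E)\gamma/2\le(0.961+o(1))\gamma$.

**(c), lower bound on the delay.** Lemma 3 gives $\operatorname{ESADD}(T)\ge v-Cv^{1/s}$, with $v\ge\gamma$. The right side increases in $v$ for large $v$. So $d(\gamma)\ge\gamma-C\gamma^{1/s}$.

**(c), upper bound on the delay.** Take the CUSUM with increments $s\log\lambda(B_k)$ and threshold $\log\gamma$. By (F1) it can be calibrated. Call the calibrated rule $T$.

Let $\tau=\min\{j:L_j^s\ge\gamma\}$, so that $T\le\tau$. Under the law $\widetilde{\mathbb P}$ with density process $L_j^s$, the walk $\log L_j$ has positive drift. Hence $\widetilde{\mathbb P}(\tau\le n)\ge1/2$ for $n=\lceil C\log\gamma\rceil$. We also have $L_\tau\le\lambda(1)\gamma^{1/s}$. Lemma 2(iii) now gives
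$$
\mathbb P_0(T\le n)\ge\mathbb E_\infty[L_\tau;\tau\le n]=\widetilde{\mathbb E}[L_\tau^{1-s};\tau\le n]\ge c\gamma^{1/s-1}.
$$

Under $\mathbb P_0$ and given $\mathcal F_n$, the backlog $N_n$ has law $\pi_1(x)\varphi_n(x;B_1^n)/\Lambda_n$. This law dominates $\pi_1$, because $\varphi_n$ is now nondecreasing in $x$. By (3), the later deliveries can be coupled to dominate an i.i.d. Bernoulli$(r)$ sequence. The CUSUM increases in each $B_k$, so $\mathbb E_0[(T-n)^+\mid\mathcal F_n]\le\gamma\mathbf 1\{T>n\}$. Therefore
$$
\mathbb E_0T\le n+\gamma\,\mathbb P_0(T>n)\le\gamma-c\gamma^{1/s}+O(\log\gamma).\qquad∎
$$

## Appendix F. Proof of Proposition 1

Regard the route as a series of queues and unit delays. A unit delay sends state $x$ and input $a$ to state $a$ and output $x$. It satisfies (9) with the Bernoulli$(r)$ stationary law.

Multiplying (9) along the series proves Lemma 1 for the route. The reversed system is the same series in the opposite order. In each element, the new state and the output are nondecreasing in the old state and the input. Both the route and its reversal are therefore monotone in the coordinatewise order.

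Moreover, $g=\pi_0/\pi_1$ is bounded and nonincreasing, and $\pi_0$ is stochastically smaller than $\pi_1$. Without input, either system eventually empties. The chain is irreducible and aperiodic, since $\pi_1$ is positive, every state leads to $0$, and $0$ has a self-loop.

The proofs of (5) and of Theorems 1 and 2 use only these properties and the bound $\sum_x\pi_1(x)t(x)<\infty$. If $G=0$, the blind rule is already optimal. It remains to check the bound.

Let $U_i$ count the packets in the route that have not yet crossed link $i$, and set $U_0=0$. Take $\theta>0$ small.

- If queue $i$ is nonempty, the next value of $e^{\theta U_i}$ has mean at most $(1-c)e^{\theta U_i}$, because $r<p_{1,i}$.
- If queue $i$ is empty, then $U_i\le U_{i-1}+1$, so that mean is at most $e^{2\theta}e^{\theta U_{i-1}}$.

Put $\Psi=\sum_{i=1}^H\delta^ie^{\theta U_i}$, with $\delta e^{2\theta}\le c/2$. The next value of $\Psi$ then has mean at most $(1-c/2)\Psi+C$. Foster's criterion gives $t\le C\Psi$. For small $\theta$, the function $\Psi$ is integrable under the product law $\pi_1$. ∎

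## Appendix G. Proof of Theorem 4

Let $D_j$ be the delivery slot of the $j$th post-change sample. The waiting times of these samples obey Lindley's recursion, with increments of mean $1/p_1-1/r<0$ and finite variance. The initial workload has a fixed finite mean, because $N_\nu\sim\pi_0$ given $\mathcal F_\nu$. The mean waiting times are therefore bounded, and
$$
\mathbb E_\nu[D_j-\nu\mid\mathcal F_\nu]\le j/r+C. \tag{19}
$$
By independence, (19) also holds for a random index determined by the post-change sample values, with $j$ replaced by its mean.

**Upper bound.** By (F1), the rule (7) has $\mathbb E_\infty T\ge\gamma$. Let $\Sigma_j$ be the sum of $\log(f_1/f_0)$ over the first $j$ post-change samples. The rule has stopped by slot $D_j$ if $\Sigma_j\ge\log\gamma$. Now apply (F2) and (19).

**Lower bound.** Given $\mathcal F_\nu$, compare two systems, each with success probability $p_1$ and with $f_0$ values in the waiting packets:

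- one has initial backlog $\pi_0$ and new samples from $f_1$;
- the other has initial backlog $\pi_1$ and new samples from $f_0$.

By Lemma 1, their observed records have the laws $\mathbb P_\nu$ and $\mathbb P_\infty$. Data processing and Wald's identity give (16), with $C=I(\pi_0,\pi_1)$ and $J=rI(f_1,f_0)$.

By (17), it suffices to find, for every bounded $T$, an estimator with $\overline{\mathbb E}|\nu-\hat\nu|\le C$. Let $\hat\nu$ be the last $k\le T$ at which the statistic $C_k$ of (7) is zero. Put $\chi=\int\sqrt{f_0f_1}<1$.

Let $\nu-\alpha$ be the last zero at or before $\nu$, so that $\hat\nu\ge\nu-\alpha$. The event $\{\alpha=j\}$, for $j\ge1$, requires the increments in the slots $(\nu-j,\nu]$ to have a positive sum. These increments are independent of $\mathcal F_{\nu-j}$. Chernoff's bound with exponent $1/2$ gives
$$
\overline{\mathbb P}(\alpha=j)\le(1-r+r\chi)^j\,\frac{\sum_{\nu\ge j}\mathbb P_\infty(T>\nu-j)}{\mathbb E_\infty T}=(1-r+r\chi)^j .
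$$

In the other direction, let $\xi=1+\max\{j\ge0:\Sigma_j\le0\}$. It has finite mean, because $\mathbb P_\nu(\Sigma_j\le0)\le\chi^j$. The statistic $C_k$ is positive from slot $D_\xi$ on, so $\hat\nu<D_\xi$. By (19), $\overline{\mathbb E}(\hat\nu-\nu)^+\le C$. ∎

## Appendix H. Proof of Theorem 5

**A drift identity.** Start at a delivery $i$ that leaves backlog $x$, and run the post-change system up to a later delivery chosen by a stopping rule of finite mean. Introduce the following quantities:

- $U$, the elapsed time;
- $m$, the number of intervals, of which $m_0$ begin with an empty queue;
- $x'$, the final backlog, of which $x^\circ$ packets arrived after delivery $i$.

An interval has mean length $1/p_1$, plus $(1-r)/r$ if it begins with an empty queue. Wald's identity gives
$$
\mathbb EU=\frac{\mathbb Em}{p_1}+\frac{1-r}r\,\mathbb Em_0,\qquad \mathbb Em=r\,\mathbb EU+x-\mathbb Ex',
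$$
$$
\mathbb E\ell_{i,i+m}=\kappa\,\mathbb Em-(\kappa-\kappa_0)\mathbb Em_0+I(f_1,f_0)\,(r\,\mathbb EU-\mathbb Ex^\circ).
$$
Eliminate $\mathbb Em$ and $\mathbb Em_0$, using $1-\rho_1=(p_1-r)/(p_1(1-r))$. The result is
$$
\mathbb E\ell_{i,i+m}=I_L\,\mathbb EU+c_1(x-\mathbb Ex')-I(f_1,f_0)\,\mathbb Ex^\circ, \tag{20}
$$
where $c_1=\kappa+r(\kappa-\kappa_0)/(p_1(1-r))\ge0$.

**Upper bound.** Each $e^{\ell_{i,j}}$ is a $\mathbb P_\infty$-martingale in $j$. There is at most one delivery per slot, so (F1) gives $\mathbb E_\infty T_L\ge\gamma$.

Let $i$ be the first delivery after $\nu$. Whatever the history, it occurs within mean time $1/r+1/p_1$. Stop when $\ell_{i,j}$ first reaches $\log\gamma$, or after a fixed number of deliveries if that is sooner.

Under LCFS, packets that arrive after delivery $i$ have priority over older ones. Their backlog thus follows (3) from zero. Its square minus the elapsed time is a supermartingale, so $\mathbb Ex^\circ\le\sqrt{\mathbb EU}$. Also $x'\le x+x^\circ$.

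The log-likelihood ratio of an interval is at most $Cu$ in absolute value. The increments of $\ell_{i,j}$ therefore have bounded conditional second moments. The square of the last increment is at most the sum of all the squared increments, so its mean absolute value is at most $C\sqrt{\mathbb Em}\le C\sqrt{\mathbb EU}$.

Now (20) gives, uniformly in $x$,
$$
I_L\,\mathbb EU\le\log\gamma+C\sqrt{\mathbb EU}.
$$
Removing the truncation yields $\operatorname{ESADD}(T_L)\le\log\gamma/I_L+O(\sqrt{\log\gamma})$.

**Lower bound.** Let $\sigma_0<\sigma_1<\cdots$ be the positive slots in which a delivery empties the queue. These are stopping times for the DM. The cycles between them are i.i.d. under either set of parameters, and their lengths have finite second moments.

Let $\mu$ be the post-change mean cycle length. By (20) with $x=x'=x^\circ=0$, the divergence per cycle is $\mu I_L$.

Let $\mathbb E_\infty T\ge\gamma$ and $D=\operatorname{ESADD}(T)<\infty$. Put $T'=\min\{j:\sigma_j\ge T\}$, a stopping time for $(\mathcal F_{\sigma_j})$. Since $\mathbb E_\infty\sigma_0<\infty$, Wald's identity gives $\mathbb E_\infty T'\ge c\gamma$ for large $\gamma$.

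Place the change at $\sigma_j$, and work on $\{T'>j\}$. Splitting according to the value of $\sigma_j$ shows that $\mathbb E[T-\sigma_j\mid\mathcal F_{\sigma_j}]\le D$. For $n\ge1$, put $y=\mathbb E[(T'-j)\wedge n\mid\mathcal F_{\sigma_j}]$.

The next $(T'-j)\wedge n$ cycles have total mean length $\mu y$. All but the last end before $T$. The last has mean length at most $C\sqrt y$, by the sum-of-squares bound used above. Thus $\mu y\le D+C\sqrt y$ for every $n$.

The ESADD of $T'$, measured in cycles, is therefore at most $D/\mu+O(\sqrt D)$. Apply (18) to the i.i.d. cycles, with $J=\mu I_L$. This gives $D\ge(1-o(1))\log\gamma/I_L$. ∎
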